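# Sharp Limits on the Privacy of Random Stepsizes in Decentralized Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private random stepsizes are an attractive way to protect gradients in decentralized optimization, since they need no encryption and preserve exact convergence. Wang and Poor showed that a uniform stepsize leaves a single gradient entry with a fixed amount of conditional differential entropy. We determine how well *any* diagonal random stepsize can protect a whole gradient whose $d$ entries depend on $s\ll d$ private numbers through a Gaussian matrix, as in underdetermined least squares or a wide layer at initialization. The stepsizes may be negative, arbitrarily correlated, and chosen with knowledge of the matrix and the data. We only require their variance to be at most $\omega$ times their squared mean. From one round of messages, an eavesdropper can list $(d/s)^2$ directions, one of which is within $O((s/d)\log(d/s))$ of the private direction with probability nearly $1/(1+\omega)$ or more. An agent that merely skips its update at random concedes the same probability. For Gaussian data, the least possible leakage is $(1+o(1))\,s\log(d/s)/(1+\omega)$ nats, whereas additive noise of the same power can keep the leakage independent of $d$.

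## I. Introduction

Agents in decentralized optimization keep their data local, but their messages are computed from those data. Training samples can be reconstructed from gradients, both in experiments [2] and provably [3], and such attacks extend to peer-to-peer networks [4]. Several obfuscation methods have been broken empirically [5], while [6] tunes additive noise and pruning against a lower bound on the reconstruction error.

Another defense hides the stepsize. Farokhi et al. [7] studied how random stepsizes impede the reconstruction of a quadratic cost. Wang and Poor [1] multiply each gradient entry by its own private stepsize and split the product among neighbors with private mixing coefficients (see also [8]). Their convergence conditions involve only the means and variances of the stepsizes. Their privacy guarantee [1, Theorem 5] evaluates $h(g\mid\lambda g)$ for a uniform scalar $g$ and a uniform stepsize $\lambda$.

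That calculation treats entries separately, although the entries of a large gradient are often functions of a few private numbers. Known results show that this can matter. Positive stepsizes preserve signs, and the signs of $d$ Gaussian measurements determine a direction in $\mathbb R^s$ to accuracy $s/d$, up to a logarithm [9]. For i.i.d. multipliers independent of the measurement matrix, back-projection gives accuracy of order $\sqrt{s/d}$ [10]. Self-calibration handles multipliers that lie in a known low-dimensional subspace [11].

Each of these hypotheses is under the defender's control. An agent can flip signs, correlate its stepsizes, and adapt their joint law to the model and the data, all without changing their means or variances. To our knowledge, no earlier result limits the privacy of this whole family. We show that when $d\gg s$, it offers nothing at leading order beyond the option of skipping the update. The reason is that a stepsize with bounded variance can rarely make a small entry large, and the positions of the small entries identify the data.

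Our contributions are the following: 1) we prove a recovery guarantee that holds for every private vector and every stepsize law with the prescribed moments; 2) we determine the best achievable conditional differential entropy, including its leading constant; 3) for data-independent stepsizes, we prove a bound of the same order that is uniform in the variance; 4) we show by examples that the recovery probability is optimal, the accuracy is optimal up to a logarithm, and a list of polynomial size is unavoidable.

Answering an arbitrary disturbance with a list is a classical idea in coding theory [12]. Our bound on the list size borrows the energy method used for projection theorems [13] and transfers it to finitely many entries by the contraction principle [14]. The results are information-theoretic: the constants are large, and we do not claim that the attack is computationally efficient.

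Sec. II states the model, and Sec. III removes the mixing coefficients. Sec. IV proves the recovery guarantee. Sec. V determines the optimal entropy, Sec. VI gives the matching examples, and Sec. VII concludes.

**Notation:** Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\phi$ is the standard normal density. For nonzero $y,y'$, we write $\Delta(y,y')$ for the sine of the angle between them. This is a metric on lines through the origin. The distance to a finite set $\mathcal L$ is $\Delta(y,\mathcal L)$.

## II. Problem Formulation

A network of $m$ agents minimizes $\frac1m\sum_j f_j(x)$ using a public doubly-stochastic matrix $W=(w_{ij})$ on an undirected graph. In the algorithm of [1],

$$
x_i^{k+1}=\sum_{j\in\mathcal N_i}v_{ij}^k,\qquad v_{ij}^k=w_{ij}x_j^k-b_{ij}^k\Lambda_j^kg_j^k. \tag{1}
$$

Here $\mathcal N_i$ consists of agent $i$ and its neighbors, $g_j^k$ is a stochastic gradient, and $\Lambda_j^k$ is a private diagonal matrix with mean $\bar\lambda_j^kI$. The private coefficients satisfy $\sum_{i\in\mathcal N_j}b_{ij}^k=1$. An eavesdropper sees every $v_{ij}^k$ with $i\ne j$.

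Fix an agent and an iteration. Let $g\in\mathbb R^d$ be its gradient, or any block of it. Let $\lambda_1,\dots,\lambda_d$ be the corresponding stepsizes divided by $\bar\lambda_j^k$, and put $Y_p=\lambda_pg_p$.

**Assumption 1.** Conditionally on the model, the data and the past,

$$
\mathbb E[\lambda_p]=1,\qquad \mathbb E[\lambda_p^2]\le1+\omega,\qquad 1\le p\le d.
$$

The joint law is otherwise arbitrary. The uniform stepsizes of [1] have $\omega=1/3$. The assumption also covers rescaled uniform sparsification and unbiased floating-point rounding. Another admissible choice is *skipping*: all $\lambda_p$ equal $1+\omega$ with probability $1/(1+\omega)$, and all equal zero otherwise.

**Assumption 2.** The adversary knows a matrix $A\in\mathbb R^{d\times s}$, $2\le s\le d$, with independent rows $a_p\sim N(0,I_s)$. The private vector is $z\in\mathbb R^s\setminus\{0\}$. With $t_p=\langle a_p,z\rangle/\|z\|$, we have

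$$
\gamma t_p\le|g_p|\le\Gamma\gamma t_p\qquad\text{whenever }0<t_p\le1, \tag{2}
$$

where $\Gamma\ge1$ is known and $\gamma>0$ may be unknown.

We write $n=d/s$ throughout. Two settings satisfy Assumption 2.

- *Decentralized estimation.* Consider the sensor model of [1, Sec. VII-A] without regularization, so that $f_j(x)=\|M_jx-y_j\|^2$ up to a constant. Let $M_j\in\mathbb R^{s\times d}$ be public and Gaussian. At every iteration, $g=2Az$ with $A=M_j^T$ and residual $z=M_jx_j^k-y_j$.
- *A wide layer at initialization.* Let a unit-norm sample $z$ feed $d$ units with public initial weights $a_p$, zero biases and activation $\varphi$. The weights from these units to a unit of the next layer have gradient $g_p=e_0\,\varphi(t_p)$ for a scalar $e_0$. If $e_0\neq0$, then (2) holds with $\Gamma=2$ for ReLU, tanh and GELU.

The logistic activation has no zero and is not covered by the second example. We make no claim about the particular experiments in [1].

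As in [1], privacy is measured by conditional differential entropy, here $h(z\mid Y)=h(z)-I(z;Y)$. All information quantities are computed for fixed $A$.

## III. Information Carried by the Shared Messages

We first show that the mixing coefficients do not conceal the product $u_j^k=\Lambda_j^kg_j^k$. Call iteration $k$ *regular* for agent $j$ if it has two neighbors $i,l\neq j$ with $b_{ij}^k/w_{ij}\ne b_{lj}^k/w_{lj}$. For an agent with at least two neighbors, this holds almost surely when its coefficients have a density on the simplex.

**Theorem 1.** The messages of a regular iteration $k$ determine $u_j^k$ up to a nonzero factor. If iteration $k+1$ is also regular and $u_j^k,u_j^{k+1}$ are linearly independent, then the messages of the two iterations determine $x_j^{k+1}$.

*Proof.* The first claim follows from

$$
\frac{v_{ij}^k}{w_{ij}}-\frac{v_{lj}^k}{w_{lj}}=\Big(\frac{b_{lj}^k}{w_{lj}}-\frac{b_{ij}^k}{w_{ij}}\Big)u_j^k.
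$$

The two normalized messages also determine the line $\ell^k=x_j^k+\mathbb Ru_j^k$. Since $\sum_{i\in\mathcal N_j}v_{ij}^k=x_j^k-u_j^k$, we have

$$
x_j^{k+1}=x_j^k-u_j^k+q^k,\qquad q^k=\sum_{i\in\mathcal N_j\setminus\{j\}}(v_{ji}^k-v_{ij}^k).
$$

The eavesdropper knows $q^k$. It obtains $x_j^{k+1}$ as the intersection of the nonparallel lines $\ell^k+q^k$ and $\ell^{k+1}$. ∎

**Remark 1.** The attack below uses only the ranking of $|Y_1|,\dots,|Y_d|$, so one regular iteration suffices. If $x_j^k$ is known, as with a common initialization, a single curious neighbor with $b_{ij}^k>0$ obtains this ranking. In the estimation example, knowing $x_j^k$ and the direction of $z$ confines $y_j$ to a line.

## IV. Recovery Analysis under Arbitrary Stepsizes

The adversary tests a candidate unit vector $y$ by comparing two groups of entries. In one group $\langle a_p,y\rangle$ is about $\delta$, and in the other it is about $\delta/K$. For the true direction, large values of $|Y_p|$ should be much rarer in the second group.

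Let $\chi(t)=\max\{0,4-16|t-3/4|\}$, a probability density on $[1/2,1]$. For $K\ge2$ and $0<\delta\le1$, define

$$
\chi_h(t)=\chi(t/h)/h,\qquad \psi=\chi_\delta-\chi_{\delta/K}.
$$

The function $\psi$ is supported in $[0,\delta]$, with $\int\psi=0$, $\int|\psi|=2$ and $|\psi|\le4K/\delta$. Hence, for $G\sim N(0,1)$,

$$
\mathbb E|\psi(G)|\le1,\qquad \mathbb E\,\psi(G)^2\le4K/\delta. \tag{3}
$$

For $S\subseteq\{1,\dots,d\}$ and a finite nonempty set $\mathcal P$ of unit vectors, put

$$
T_S(y)=\frac1d\sum_{p\in S}\psi(\langle a_p,y\rangle),\qquad 
\psi_{\mathcal P}(a)=\frac1{|\mathcal P|}\sum_{y\in\mathcal P}\psi(\langle a,y\rangle).
$$

The defender controls which entries are large. We must therefore show that, for *every* $S$, only a few directions have a large score $T_S$. The first lemma reduces this to a Gaussian integral, with an error that does not depend on $|\mathcal P|$.

**Lemma 1.** There is an absolute constant $C_0\ge2$ with the following property. Let $0<\eta\le1/20$ and $C_0K\eta^{-2}\log(en)/n\le\delta\le1$. With probability at least $1-3e^{-s}$,

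$$
\frac15\le\frac1d\sum_p\chi_h(\langle a_p,y\rangle)\le\frac12 \tag{4}
$$

for all unit $y$ and $h\in\{\delta,\delta/K\}$, and

$$
\frac1d\sum_p|\psi_{\mathcal P}(a_p)|\le\mathbb E_{a\sim N(0,I_s)}|\psi_{\mathcal P}(a)|+\frac\eta2 \tag{5}
$$

for all $\mathcal P$.

*Proof.* We use the Rademacher average $\mathfrak R$ and the standard facts in Lemma 5 of the appendix. Put $L=3\log(en)/n$.

Fix $h$ and a closed interval $J\subseteq[h/2,h]$. Let $r$ be the Rademacher average of the functions $a\mapsto\mathbf 1_J(\langle a,y\rangle)$. They cut out at most $(en)^{2s}$ subsets of the rows, and $\log(2(en)^{2s})\le dL$. By symmetrization, the largest fraction of rows in such a subset has expectation at most $h+2r$. The finite-class bound and Jensen's inequality give

$$
r\le\sqrt{2L(h+2r)},\qquad\text{so}\qquad r\le4L+\sqrt{2Lh}.
$$

The function $\chi_h$ is $4/h$ times an average of such indicators. Since $L/h\le3\eta^2/C_0$, the class $\{\chi_h(\langle\cdot,y\rangle)\}$ satisfies

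$$
\mathfrak R\le16L/h+4\sqrt{2L/h}\le C\eta/\sqrt{C_0}.
$$

The same bound, with a larger $C$, holds for $\{\psi(\langle\cdot,y\rangle)\}$. Taking convex combinations does not increase $\mathfrak R$, and taking absolute values at most doubles it. So the bound also holds for $\{|\psi_{\mathcal P}|\}$.

In the two $\chi_h$ classes and in this last class, every function has supremum and second moment at most $4K/\delta$. By continuity, we may restrict $y$ to a countable dense set. Moreover, $Ks/(\delta d)\le\eta^2/C_0$. The concentration inequality with $x=s$ now bounds each of the three uniform deviations by $C\eta/\sqrt{C_0}$, except with probability $e^{-s}$.

Choose $C_0$ so that this bound is at most $\eta/2$. Then (5) holds, and (4) follows from $0.24\le\mathbb E\chi_h(G)\le0.4$. ∎

**Lemma 2.** Suppose that (5) holds, and let $R=100/\eta^2$ satisfy $R\delta\le1$. For any $S$, let $\mathcal P$ be a set of unit vectors with $T_S(y)\ge\eta$ for all $y\in\mathcal P$, and with pairwise $\Delta$-distances greater than $R\delta$. Then $|\mathcal P|<2KR^2/\delta$.

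*Proof.* We show that a larger set would contain a cluster whose test functions cancel.

*Part I: Distant tests are nearly orthogonal.* For unit $y,y'$ with $\Delta=\Delta(y,y')>0$, the pair $(\langle a,y\rangle,\langle a,y'\rangle)$ has density

$$
f(t,t')=\frac{\phi(t)}{\Delta}\,\phi\Big(\frac{t'-\langle y,y'\rangle t}{\Delta}\Big).
$$

The bounds $|\phi|,|\phi''|\le0.4$ and $|\phi'|\le0.25$ give $|\partial_t\partial_{t'}f|\le1/(4\Delta^3)$. Because $\int\psi=0$, when integrating against $\psi(t)\psi(t')$ we may replace $f$ by

$$
f(t,t')-f(t,0)-f(0,t')+f(0,0).
$$

This has absolute value at most $\delta^2/(4\Delta^3)$ on $[0,\delta]^2$. Therefore

$$
\big|\mathbb E[\psi(\langle a,y\rangle)\psi(\langle a,y'\rangle)]\big|\le\delta^2/\Delta^3. \tag{6}
$$

*Part II: Choice of a cluster.* Suppose that $|\mathcal P|\ge2KR^2/\delta$. We may take $\mathcal P$ finite. Put $Q=KR^3$ and $r_i=2^iR\delta$. Call $i\ge0$ *heavy* if some closed $\Delta$-ball of radius $r_i$, centered in $\mathcal P$, contains at least $Q2^i$ points of $\mathcal P$.

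The index with $1\le r_i<2$ is heavy, while $0$ is not. Let $j\ge1$ be the smallest heavy index. Let $y_0$ be the center of a corresponding ball, and let $\mathcal P'$ consist of the $N\ge Q2^j$ points in it. By minimality of $j$, every $y\in\mathcal P'$ satisfies

$$
\frac1N\sum_{y'\in\mathcal P'\setminus\{y\}}\frac1{\Delta(y,y')^3}
\le\frac1N\sum_{i=1}^{j-1}\frac{Q2^i}{r_{i-1}^3}+\frac1{r_{j-1}^3}
\le\frac{5}{2^j(R\delta)^3}.
$$

Using (3) for diagonal terms and (6) for the others, we obtain

$$
\mathbb E\,\psi_{\mathcal P'}(a)^2\le\frac{4K}{\delta Q2^j}+\frac5{2^jR^3\delta}=\frac9{R^2r_j}. \tag{7}
$$

*Part III: Localization.* The event $\mathcal W=\{|\langle a,y_0\rangle|\le Rr_j\}$ has probability at most $Rr_j$. By (7) and the Cauchy–Schwarz inequality,

$$
\mathbb E[|\psi_{\mathcal P'}|\mathbf 1_{\mathcal W}]\le3/\sqrt R.
$$

For $y\in\mathcal P'$, write $y_0=\langle y,y_0\rangle y+\Delta(y,y_0)u$ with a unit vector $u\perp y$. If $\psi(\langle a,y\rangle)\ne0$ and $\mathcal W$ fails, then $|\langle a,u\rangle|>R-1$, because both $\delta$ and $\Delta(y,y_0)$ are at most $r_j$. Since $\langle a,u\rangle$ is independent of $\langle a,y\rangle$, (3) yields

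$$
\mathbb E[|\psi_{\mathcal P'}|\mathbf 1_{\mathcal W^c}]\le P(|G|>R-1)\le1/\sqrt R.
$$

Thus $\mathbb E|\psi_{\mathcal P'}|\le4/\sqrt R=0.4\eta$. Together with (5), this gives

$$
\eta\le\frac1N\sum_{y\in\mathcal P'}T_S(y)\le\frac1d\sum_p|\psi_{\mathcal P'}(a_p)|\le0.9\eta,
$$

a contradiction. ∎

We can now state the main result.

**Theorem 2.** Let $0<\epsilon\le1/2$ and

$$
\rho=C\,\Gamma\Big(\frac{1+\omega}{\epsilon^2}\Big)^{7}\,\frac{\log(en)}n.
$$

With probability at least $1-3e^{-s}$, the matrix $A$ has the following property. There is a rule that maps the ranking of $|Y_1|,\dots,|Y_d|$ to a list $\mathcal L$ of at most $n^2$ unit vectors such that

$$
P\big(\Delta(z,\mathcal L)\le\rho\big)\ge\frac{1-\epsilon}{1+\omega} \tag{8}
$$

for every $z$ and $g$ satisfying (2) and every stepsize law satisfying Assumption 1. The rule depends only on $A,\Gamma,\omega,\epsilon$.

If the $\lambda_p$ are also pairwise uncorrelated, as in [1], the probability in (8) is at least $1-\epsilon$.

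*Proof.* Set

$$
\beta=\frac{\epsilon^2}{8(1+\omega)},\quad K=\frac{20\Gamma}\beta,\quad \eta=\frac\beta{50},\quad R=\frac{100}{\eta^2},\quad \delta=\frac{C_0KR^2\log(en)}n.
$$

Then $\rho=R\delta$ has the stated form, and $n\delta\ge400/\beta$. The claim is trivial if $\rho\ge1$. Otherwise, fix $A$ satisfying (4) and (5).

*Part I: The list.* Sort the indices by decreasing $|Y_p|$, breaking ties by index. For $1\le l\le\lfloor n\rfloor$, let $S_l$ contain the first $ls$ indices. Choose a maximal subset of $\{y:\|y\|=1,\ T_{S_l}(y)\ge\eta\}$ with pairwise distances greater than $\rho$. By Lemma 2, it has at most $n$ points. Let $\mathcal L$ be the union of these subsets.

By maximality, the rule succeeds whenever $T_{S_l}(z/\|z\|)\ge\eta$ for some $l$.

*Part II: A likely event.* Fix $z$ and $g$. Define probability weights $\pi_p\propto\chi_\delta(t_p)$ and $\pi'_p\propto\chi_{\delta/K}(t_p)$, and put

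$$
X=\sum_p\pi_p|\lambda_p|,\qquad V=\sum_p\pi_p\lambda_p^2,\qquad V'=\sum_p\pi_p'\lambda_p^2.
$$

Assumption 1 gives $\mathbb EX\ge1$, and it bounds $\mathbb EX^2$, $\mathbb EV$ and $\mathbb EV'$ by $1+\omega$. For $\mathcal E=\{X^2>\beta(V+V')\}$,

$$
1\le\mathbb E[X\mathbf 1_{\mathcal E}]+\mathbb E\sqrt{\beta(V+V')}\le\sqrt{(1+\omega)P(\mathcal E)}+\frac\epsilon2.
$$

Hence $P(\mathcal E)\ge(1-\epsilon)/(1+\omega)$.

Suppose now that the stepsizes are uncorrelated. By (4), $\pi_p\le20/(d\delta)$. Chebyshev's inequality for $\sum_p\pi_p\lambda_p\le X$ gives

$$
P(X\le1/2)\le80\omega/(d\delta)\le\epsilon^2.
$$

Markov's inequality gives $P(V+V'>1/(4\beta))\le\epsilon^2$. In this case, therefore, $P(\mathcal E)\ge1-2\epsilon^2\ge1-\epsilon$.

*Part III: The rule succeeds on $\mathcal E$.* On this event $X>0$. Let

$$
S=\{p:|Y_p|\ge\gamma\delta X/4\}.
$$

By the Paley–Zygmund inequality, the indices with $|\lambda_p|\ge X/2$ have $\pi$-weight at least $X^2/(4V)\ge\beta/4$. On the support of $\pi$, (2) gives $|g_p|\ge\gamma\delta/2$. Thus $\pi(S)\ge\beta/4$.

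On the support of $\pi'$ we have $|g_p|\le\Gamma\gamma\delta/K$, so membership in $S$ requires $|\lambda_p|\ge KX/(4\Gamma)$. Thus

$$
\pi'(S)\le\frac{16\Gamma^2V'}{K^2X^2}\le\frac\beta{25}.
$$

Combining these bounds with (4) yields

$$
T_S(z/\|z\|)\ge\frac15\cdot\frac\beta4-\frac12\cdot\frac\beta{25}=\frac{3\beta}{100}.
$$

The set $S$ is an initial segment of the ranking. Rounding its size down to a multiple of $s$ lowers the score by at most $4/(n\delta)\le\beta/100$. The resulting set has score at least $\eta$, so it is nonempty and equals some $S_l$. ∎

**Remark 2.** Theorem 2 needs no prior, so it limits privacy for every data distribution. Suppose that $z$ ranges over a finite set with pairwise $\Delta$-distances greater than $2\rho$, and let $p_0=(1-\epsilon)/(1+\omega)$. Randomly thin the success event so that it has probability exactly $p_0$ for each $z$. Its indicator is then independent of $z$, and conditioning on it gives

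$$
H(z\mid Y)\le(1-p_0)H(z)+2\log n+\log2.
$$

Skipping already achieves $H(z\mid Y)\ge\frac{\omega}{1+\omega}H(z)$.

## V. Privacy Analysis

In this section, $z\sim N(0,I_s)$ and $g=Az$. Let $I^*(\omega)$ be the infimum of $I(z;Y)$ over stepsizes that satisfy Assumption 1 and are independent of $z$. Their law may depend on $A$. The best achievable privacy is then

$$
\sup h(z\mid Y)=\frac s2\log(2\pi e)-I^*(\omega).
$$

Let $I^*_{\rm ind}(\omega)$ be the same infimum restricted to independent entries $\lambda_p$, which is the design in [1]. We need a small-ball estimate and a good stepsize law.

**Lemma 3.** If $\xi\sim N(\mu,r^2I_s)$, then for every $y\ne0$ and $\rho>0$,

$$
P\big(\Delta(\xi,y)\le\rho,\ \|\xi\|\le2\sqrt s\big)\le(5\rho/r)^{s-1}.
$$

*Proof.* The projection of $\xi$ onto $y^\perp$ has density at most $(2\pi r^2)^{-(s-1)/2}$. On the event, it lies in a ball of radius $2\rho\sqrt s$. That ball has volume at most $(8\pi e\rho^2s/(s-1))^{(s-1)/2}$. The claim follows from $4es/(s-1)\le25$. ∎

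**Lemma 4.** For each $\omega_0>0$, there are i.i.d. stepsizes with mean $1$ and variance $\omega_0$, and a constant $D(\omega_0)$, with the following property. Let $\theta=1/n$ and $z'=z\cos\theta+\xi\sin\theta$, where $\xi\sim N(0,I_s)$ is independent of everything else. For every $A$ with nonzero rows,

$$
I(z;Y\mid z')\le D(\omega_0)s,\qquad I(z;Y)\le s\log(2n)+D(\omega_0)s.
$$

*Proof.* Take $\lambda_p$ proportional to $\varepsilon_pe^{\tau G_p}$. Here $G_p$ is standard normal, and $\varepsilon_p$ is an independent sign that is negative with probability $q<1/2$. Choose

$$
e^{\tau^2}=(1-2q)^{-2}=\sqrt{1+\omega_0}.
$$

After normalization to mean $1$, the variance is $\omega_0$.

The sign and the log-magnitude of $\lambda_p$ are independent. For nonzero $t,t'$, the relative entropy between the laws of $\lambda_pt$ and $\lambda_pt'$ is therefore

$$
\frac{\log^2|t/t'|}{2\tau^2}+\mathbf 1\{tt'<0\}(1-2q)\log\frac{1-q}q. \tag{9}
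$$

For $t=\langle a_p,z\rangle$ and $t'=\langle a_p,z'\rangle$, the ratio $t/t'$ is distributed as $\sin U/\sin(U+\theta)$ with $U$ uniform on $[0,2\pi]$. It is negative with probability $\theta/\pi$. The expansion $\log|2\sin U|=-\sum_{l\ge1}\cos(2lU)/l$ gives

$$
\mathbb E\log^2|t/t'|=\sum_{l\ge1}\frac{1-\cos2l\theta}{l^2}=\theta(\pi-\theta).
$$

So (9) has expectation at most $D(\omega_0)\theta$.

Now $I(z;Y\mid z')$ is at most the expected relative entropy between the output laws for inputs $z$ and $z'$. Summing (9) over the $d$ entries proves the first bound. The second follows from $I(z;Y)\le I(z;z')+I(z;Y\mid z')$ and $I(z;z')=-s\log\sin\theta\le s\log(2n)$. ∎

**Theorem 3.** Fix $\omega>0$. As $s\to\infty$ and $d/s\to\infty$, at any relative speed,

$$
\frac{I^*(\omega)}{s\log(d/s)}\to\frac1{1+\omega},\qquad 
\frac{I^*_{\rm ind}(\omega)}{s\log(d/s)}\to1
$$

in probability over $A$. The first limit is unchanged if the stepsizes may depend on $z$.

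*Proof.* *Part I: Lower bounds.* Take the list from Theorem 2 and consider the event

$$
\{\Delta(z,\mathcal L)\le\rho,\ \|z\|\le2\sqrt s\}.
$$

Its probability is at least $(1-\epsilon)/(1+\omega)-e^{-s/2}$. If $z$ and $Y$ were independent, Lemma 3 would bound its probability by $n^2(5\rho)^{s-1}$. For large $s$ and $n$, Fano's inequality (Lemma 6) gives

$$
I(z;Y)\ge\Big(\frac{1-\epsilon}{1+\omega}-e^{-s/2}\Big)\Big((s-1)\log\frac1{5\rho}-2\log n\Big)-\log2.
$$

For fixed $\epsilon$, the second factor is $(1-o(1))s\log n$. Now let $\epsilon\to0$. This argument allows the stepsizes to depend on $z$. For independent entries, use the success probability $1-\epsilon$ instead.

*Part II: Upper bounds.* Lemma 4 with $\omega_0=\omega$ gives the bound on $I^*_{\rm ind}$.

For $I^*$, take $0<\omega_0\le\omega$ and $p_0=(1+\omega_0)/(1+\omega)$. With probability $p_0$, use the stepsizes of Lemma 4 divided by $p_0$. Otherwise, set all stepsizes to zero. This law satisfies Assumption 1, and so

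$$
I^*(\omega)\le\frac{1+\omega_0}{1+\omega}\,s\big(\log(2n)+D(\omega_0)\big). \tag{10}
$$

Let $n\to\infty$ and then $\omega_0\to0$. ∎

The convergence conditions of [1] allow $\omega$ to be large, and even to grow with time. The next result covers every $\omega$ at once, at the cost of an absolute constant.

**Theorem 4.** If $n\ge C$, then with probability at least $1-Ce^{-cs}$,

$$
I^*(\omega)\ge\frac{c\,s\log n}{1+\omega}\qquad\text{for all }\omega\ge0.
$$

By (10), this is tight up to an absolute constant for all $\omega\ge1/3$.

*Proof.* We add up the information leaked at different resolutions.

*Part I: Decomposition over scales.* Let $z_t=\sqrt t\,z+\xi$, with independent standard Gaussian noise $\xi$. Put $\mu=\mathbb E[z\mid z_t]$ and $r=(1+t)^{-1/2}$. Then $z=\mu+r\zeta$, where $\mu\sim N(0,(1-r^2)I_s)$ and $\zeta\sim N(0,I_s)$ are independent. Let $\hat\zeta=\mathbb E[\zeta\mid\mu,Y]$.

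Observing $Y$ in addition to $z_t$ lowers the minimum mean-square error by $r^2\mathbb E\|\hat\zeta\|^2$. Also,

$$
I(z;Y)\ge I(z_t;Y)=I(z;z_t)-I(z;z_t\mid Y).
$$

Apply the I-MMSE identity (Lemma 6) to both terms, let $t\to\infty$, and change variables. This gives

$$
I(z;Y)\ge\int_0^1\mathbb E\|\hat\zeta\|^2\,\frac{dr}r. \tag{11}
$$

*Part II: One scale.* Given $(r,\mu)$, let $S$ consist of the indices with

$$
r\sqrt s\le\langle a_p,\mu\rangle\le2r\sqrt s,\qquad \sqrt s/2\le\|a_p\|\le3\sqrt s.
$$

For $p\in S$, independence of $\lambda_p$ from $(\mu,\zeta)$ and Gaussian integration by parts give

$$
\mathbb E\big[\langle a_p,\zeta\rangle|Y_p|\ \big|\ \mu\big]
=\mathbb E|\lambda_p|\;r\|a_p\|^2\,P\Big(|G|\le\frac{\langle a_p,\mu\rangle}{r\|a_p\|}\Big)\ge\frac{rs}{16}.
$$

The left side is unchanged when $\zeta$ is replaced by $\hat\zeta$. Moreover, $\mathbb E[Y_p^2\mid\mu]\le13(1+\omega)r^2s$. The Cauchy–Schwarz inequality therefore gives

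$$
\mathbb E[\langle a_p,\hat\zeta\rangle^2\mid\mu]\ge cs/(1+\omega).
$$

Call $(r,\mu)$ *good* if $S\neq\emptyset$ and $\|\sum_{p\in S}a_pa_p^T\|\le32|S|$. This property does not involve the stepsizes. For a good pair, summing over $S$ yields

$$
\mathbb E[\|\hat\zeta\|^2\mid\mu]\ge cs/(1+\omega). \tag{12}
$$

*Part III: Most pairs are good.* Fix $r\in[n^{-1/2},1/4]$, and now let $A$ be random. Each of the following statements fails with probability at most $Ce^{-cs}$.

First, $\sqrt s/2\le\|\mu\|\le2\sqrt s$. The first condition defining $S$ then restricts the component of $a_p$ along $\mu$ to a subinterval of $[0,1]$ of length at least $r/2$. Let $S_0$ be the set of indices meeting that condition.

Second, $|S_0|\ge s$. This follows from the Chernoff bound, since $|S_0|$ is binomial with mean at least $0.12\,s\sqrt n$.

Third, the components orthogonal to $\mu$ of the rows in $S_0$ form a matrix of norm at most $\sqrt{|S_0|}+2\sqrt s$. Indeed, they are standard Gaussian and independent of $S_0$, so Lemma 5 applies. Adding back the parallel components gives $\|\sum_{p\in S_0}a_pa_p^T\|\le16|S_0|$.

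Fourth, at least half of these orthogonal components have norm in $[\sqrt s/2,2\sqrt s]$, by Markov's inequality. Hence $|S|\ge|S_0|/2$.

Together these statements make $(r,\mu)$ good. Now draw $\log r$ uniformly from its range. By Fubini's theorem and Markov's inequality, for all $A$ outside a set of probability $Ce^{-cs}$, the pair is good with probability at least $1/2$. Substituting (12) into (11) gives

$$
I(z;Y)\ge\frac{cs\log(\sqrt n/4)}{1+\omega},
$$

which proves the theorem. ∎

**Remark 3.** Additive noise behaves differently. Releasing $Y=A(z+\sqrt\omega\,\xi)$ with $\xi\sim N(0,I_s)$ perturbs entry $p$ by the same mean-square amount $\omega\,\mathbb E g_p^2$, but leaks only

$$
I(z;Y)=\frac s2\log\Big(1+\frac1\omega\Big),
$$

whatever $d$ is. This noise is unbiased and has bounded variance, so it satisfies the gradient-noise assumption under which [1] proves exact convergence. At equal noise power, the best diagonal stepsize thus leaks more by a factor of order $\log(d/s)$.

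## VI. Examples Showing Tightness

We finally examine the probability, the accuracy and the list size in Theorem 2. Let $g=Az$. Consider any rule that knows $A$ and the stepsize mechanism, observes all of $Y$, and returns a list $\mathcal L$ of at most $N$ directions. For an arbitrary $\rho>0$, write $P_{\rm rec}=P(\Delta(z,\mathcal L)\le\rho)$.

**Theorem 5.** Fix $\omega>0$. The following hold for almost every $A$.

1. For $z\sim N(0,I_s)$, skipping gives
$$P_{\rm rec}\le\frac1{1+\omega}+N(5\rho)^{s-1}+e^{-s/2}.$$
2. For $z\sim N(0,I_s)$, there are i.i.d. stepsizes satisfying Assumption 1 such that $P_{\rm rec}\to0$ whenever $N\le2^s$, $s\to\infty$ and $n\rho\to0$.
3. There are $\alpha=\alpha(\omega)>0$, a prior on $z$, and data-dependent stepsizes satisfying Assumption 1 such that $P_{\rm rec}\le8N(8\rho)^\alpha$.

In particular, statement 3 shows that (8) requires $N$ to grow as a power of $n$.

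*Proof.* *Part I.* A skipped update is independent of $z$, so statement 1 follows from Lemma 3.

*Part II.* Use the stepsizes of Lemma 4 with $\omega_0=\omega$. Given $z'$, the vector $z$ is Gaussian with covariance $\sin^2(1/n)I_s$. If $z$ and $Y$ were conditionally independent given $z'$, Lemma 3 would bound the probability of success with $\|z\|\le2\sqrt s$ by $2^s(10n\rho)^{s-1}$. The conditional form of Fano's inequality gives

$$
P_{\rm rec}\le e^{-s/2}+\frac{D(\omega)s+\log2}{(s-1)\log\frac1{10n\rho}-s\log2}\to0.
$$

*Part III.* We hide $z$ in a random Cantor set. Let $B\ge3$, let $U$ be uniform on $[0,1]$, and let $\varepsilon_l$, $l\in\mathbb Z$, be independent fair signs. Put $r_l=B^{-l-U}$ and

$$
\mathcal K=\Big\{\sum_{l\in J}\varepsilon_lr_l:\ J\subset\mathbb Z\text{ bounded below}\Big\}.
$$

This closed set contains $0$, and its law is invariant under multiplication by any nonzero real number. For a closed set $F\subset\mathbb R$, let $\nu(F)$ be its point nearest to $0$, with $\nu(F)=0$ in case of a tie. Let $\kappa=\mathbb E\,\nu(1+\mathcal K)$.

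We always have $|\nu(1+\mathcal K)|\le1$. As $B\to\infty$, with probability tending to one, no $r_l$ lies in $[1/\log B,\log B]$. Every point of $\mathcal K$ then has magnitude at most $2/\log B$ or at least $(\log B)/2$. Hence $\kappa\to1$. Fix $B$ so that $\kappa\ge(1+\omega)^{-1/2}$.

Let $a_{p2}\ne0$ be the second entry of $a_p$, and set

$$
Y_p=\nu(g_p+a_{p2}\mathcal K)/\kappa.
$$

For $g_p\ne0$, scale invariance shows that $\lambda_p=Y_p/g_p$ is distributed as $\nu(1+\mathcal K)/\kappa$. For $g_p=0$, we have $Y_p=0$ and take $\lambda_p=1$. So Assumption 1 holds.

Let $z=(1,\theta,0,\dots,0)$ with $\theta$ uniform on $[0,1]$. Then $Y$ is a function of the set $\theta+\mathcal K$. Fix $k\ge0$. For $J\subseteq\{1,\dots,k\}$, consider the map that replaces $\theta$ by

$$
\theta^J=\theta+\sum_{l\in J}\varepsilon_lr_l
$$

and flips the signs indexed by $J$. It leaves $\theta+\mathcal K$, and hence $\mathcal L$, unchanged. It also preserves the product of Lebesgue measure on $\theta\in\mathbb R$ with the law of $(U,\varepsilon)$.

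The $2^k$ values $\theta^J$ lie within $1/2$ of $\theta$ and are at least $B^{-k-1}/2$ apart. Those in $[0,1]$ give directions at pairwise $\Delta$-distance at least $B^{-k-1}/4$. If $8\rho<B^{-k-1}$, at most $N$ of these directions are within $\rho$ of $\mathcal L$. Integrating this count over $\theta\in[-1/2,3/2]$ and using the invariance gives $2^kP_{\rm rec}\le2N$.

Take the largest admissible $k$ and put $\alpha=\log2/\log B$. Then $B^{-k-2}\le8\rho$, which yields $P_{\rm rec}\le8N(8\rho)^\alpha$. If no $k\ge0$ is admissible, this bound exceeds one. ∎

## VII. Conclusions

We have determined, at leading order, how far the random-stepsize privacy of [1] can be improved for high-dimensional gradients generated by a known Gaussian matrix. With independent entries and any fixed relative variance, the least leakage is $s\log(d/s)$. Correlation and data dependence reduce it by the factor $1+\omega$ that skipping provides, and by no more. The scalar entropy calculation in [1] is unaffected, but it cannot be extended to a dimension-free guarantee for the whole gradient. Such a guarantee needs a perturbation that does not shrink with each entry, and suitably shaped additive noise is one example.

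## Appendix

We collect the standard results used above.

**Lemma 5.** Let $a_1,\dots,a_d$ be i.i.d., let $\varepsilon_p$ be independent fair signs, and let $\mathcal F$ be a uniformly bounded class of functions for which the following suprema are measurable:

$$
Z=\sup_{f\in\mathcal F}\Big|\frac1d\sum_pf(a_p)-\mathbb Ef\Big|,\qquad
\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1d\sum_p\varepsilon_pf(a_p)\Big|.
$$

1. (Symmetrization and contraction [14].) $\mathbb EZ\le2\mathfrak R(\mathcal F)$ and $\mathfrak R(\{|f|:f\in\mathcal F\})\le2\mathfrak R(\mathcal F)$.
2. (Finite classes [15].) For finite $\mathcal V\subset\mathbb R^d$, $\mathbb E\max_{v\in\mathcal V}|\langle\varepsilon,v\rangle|\le\max_{v\in\mathcal V}\|v\|\sqrt{2\log(2|\mathcal V|)}$.
3. (Talagrand–Bousquet concentration [15].) Suppose that $\mathcal F$ is countable, $|f|\le b$ and $\mathbb Ef^2\le\sigma^2$. Then $Z\le2\mathbb EZ+C(\sigma\sqrt{x/d}+bx/d)$ with probability at least $1-e^{-x}$.
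4. (Halfspaces; [16] and Sauer's lemma.) For fixed $t$ and $d\ge s$, there are at most $(ed/s)^s$ sets $\{p:\langle a_p,y\rangle\ge t\}$ with $y\in\mathbb R^s$.
5. (Gaussian matrices [17].) An $N\times s$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt s+x$ with probability at least $1-e^{-x^2/2}$.

**Lemma 6.**

1. (Fano's inequality, from data processing [18].) Suppose that an event has probability $P$ under the law of $(z,Y)$ and at most $Q$ under the product of the marginals. Then $I(z;Y)\ge P\log(1/Q)-\log2$. The same holds for $I(z;Y\mid z')$, with the product taken conditionally on $z'$.
2. (I-MMSE identity [19].) If $\mathbb E\|z\|^2<\infty$ and $z_t=\sqrt t\,z+\xi$ with independent standard Gaussian $\xi$, then
$$I(z;z_T)=\frac12\int_0^T\mathbb E\|z-\mathbb E[z\mid z_t]\|^2\,dt.$$
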